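# How Much Local Dependence Can Process-Based Assessment Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Process data can make ability estimates more precise if, given ability, each item's outcome is independent of the processes on the other items. We determine how far this condition can be relaxed when the item response model and the data distribution are known and the processes are otherwise unrestricted. Let $\kappa$ bound the total violation of the condition, and let $\gamma$ be the observable total gain from using processes to predict held-out outcomes. Both are measured as twice a sum of conditional mutual informations. Consider long two-parameter logistic tests with bounded item parameters and normal abilities, under information-weighted mean squared error. A first-order improvement on the response-based score can be guaranteed if $\kappa<\gamma$ and cannot if $\kappa>\gamma$. Below this threshold we give a score with a closed-form guarantee, and examples in which that guarantee is exactly the limiting minimax risk. For binary tests of any length with continuous increasing response functions, data satisfying the condition are reproduced exactly by a model with $\kappa<10$ in which the response-based posterior mean is optimal.

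**Key words:** Process data; ability estimation; local dependence; minimax lower bound; sensitivity analysis

## 1. Introduction

An ability estimate is useful only to the extent that its precision can be trusted. Computer-based tests record the actions that lead to each answer, and these process data promise greater precision than final responses alone. Since ability is never observed, any such gain rests on an assumption about what the processes measure.

Zhang, Wang, Qi, Liu and Ying (2021) obtain a gain by Rao-Blackwellization. They predict the outcome of each item from the processes on the other items and condition the item response theory (IRT) score on that prediction. Under three assumptions, the resulting mean squared error (MSE) is no larger than that of the IRT score at any ability level. One assumption is that an outcome is related to the other items' processes only through ability. It is unlikely to be exact: familiarity with a tool may decide one item and leave traces in the logs of others. We call such dependence *leakage*. Zhang et al. note that it may introduce bias, but expect their estimator to remain an improvement beyond their assumptions.

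In this paper, we ask how much leakage any scoring rule can tolerate when no parametric form is imposed on the processes. For long two-parameter logistic (2PL) tests with bounded parameters and normal abilities, the answer can be read from the data distribution. The tolerable leakage equals the total gain $\gamma$ in predicting held-out outcomes. If the data are compatible with no leakage, then $\gamma$ is asymptotically at most one, which corresponds to half a nat for the entire test. For such data, allowing leakage $\kappa\le1$ forces the limiting worst-case weighted MSE of every score to be at least $4\kappa/(1+\kappa)^2$ times that of the IRT score, however informative the processes are. In examples satisfying all three assumptions, we compute the limiting minimax risk. We also show there that the estimator of Zhang et al. loses its advantage much earlier, at $\kappa=\gamma/(4-\gamma)$.

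The closest earlier work concerns factor indeterminacy. Guttman (1955) showed that different latent variables fit the same factor model, and Steiger (1979) found the range of their correlations with an external variable. Our simplest construction applies this idea using a plausible value (Mislevy, 1991). Stout (1990) and Junker (1991) studied weak dependence among the responses themselves. Chen, Zhang and Liu (2025) used process data to recover nuisance traits that affect outcomes. In self-supervised learning, Lee, Lei, Saunshi and Zhuo (2021) gave upper bounds under approximate conditional independence. Asking where a conclusion breaks down follows Masten and Poirier (2020) and Cinelli and Hazlett (2020). Minimax estimation under bounded misspecification is studied by Bonhomme and Weidner (2022) and Armstrong, Kline and Sun (2023).

Our analysis differs from the indeterminacy results in finding how much local dependence an alternative latent variable requires. To our knowledge, the threshold, the minimax formula and the bound for tests of arbitrary length are new.

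Section 2 gives the formulation, a scoring procedure and the main theorems. Section 3 solves a family of examples. Section 4 discusses implications and limitations. All proofs are in the Appendix.

## 2. Latent Trait Estimation under Leakage

We first define leakage and predictive gain. We then describe a score that allows for leakage and state the upper and lower bounds.

### 2.1. Statistical Formulation

A test has $J\ge2$ items. The trait $\theta$ has a known distribution $\pi$ with finite variance. Given $\theta$, the binary outcomes $\mathbf Y=(Y_1,\dots,Y_J)$ are independent, with known success probabilities $p_j(\theta)\in(0,1)$. The process features are $\mathbf X=(\mathbf X_1,\dots,\mathbf X_J)$, and $Y_j$ is a function of $\mathbf X_j$. A subscript $-j$ omits item $j$.

A *model* $Q$ is any joint law of $(\theta,\mathbf X)$ with these properties. Its *data distribution* $P$ is the law of $\mathbf X$. A *score* is a function $\delta(\mathbf X)$, which may be chosen with full knowledge of $P$. The baseline is $\hat\theta_{\mathbf Y}=E[\theta\mid\mathbf Y]$, whose accuracy is the same in every model.

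With $\hat\theta_{Y_j}=E[\theta\mid Y_j]$, the estimator of Zhang et al. is defined by

$$
T_{-j}=E[\hat\theta_{Y_j}\mid\mathbf X_{-j}],\qquad
\hat\theta_{\mathbf X_{-j}}=E[\hat\theta_{\mathbf Y}\mid T_{-j},Y_j],\qquad
\hat\theta_{\mathbf X}=\frac1J\sum_j\hat\theta_{\mathbf X_{-j}}.
$$

Their assumptions, imposed for every $j$, are as follows.

- **A1.** $E[\hat\theta_{Y_j}\mid\theta]$ is strictly monotone and square integrable.
- **A2.** $Y_j$ and $\mathbf X_{-j}$ are conditionally independent given $\theta$.
- **A3.** The laws of $\mathbf X_{-j}$ given $\theta$ form a one-parameter exponential family, with a strictly monotone, square integrable natural parameter.

Under A1–A3, they show that $T_{-j}$ is a strictly monotone function of the natural sufficient statistic. Their MSE inequality then follows from the Rao-Blackwell theorem.

Write $I$ for mutual information in nats. The *leakage* of a model and the *predictive gain* of a data distribution are

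$$
\kappa(Q)=2\sum_j I(Y_j;\mathbf X_{-j}\mid\theta),\qquad
\gamma(P)=2\sum_j I(Y_j;\mathbf X_{-j}\mid\mathbf Y_{-j}).
$$

A2 says that $\kappa(Q)=0$. Under weak dependence, item $j$ contributes to $\kappa(Q)$ approximately the share of its residual variance that $\mathbf X_{-j}$ explains. The quantity $\gamma(P)$ is the reduction in expected leave-one-item-out deviance from adding process features. We also need

$$
\gamma^*=2\sum_j I(Y_j;\theta\mid\mathbf Y_{-j}),
$$

the reduction from adding $\theta$ itself. It depends only on $\pi$ and the $p_j$. Sums of this kind appear in the theory of erasure entropy (Verdú & Weissman, 2008).

Let $\mathcal Q(P,\kappa)$ be the set of models with data distribution $P$ and leakage at most $\kappa$. Its members need not satisfy A3. Our sharp results concern the following setting.

- **B1.** (Long 2PL tests) $\theta\sim N(0,1)$ and $\operatorname{logit}p_j(\theta)=a_j(\theta-b_j)$, where $1/c_0\le a_j\le c_0$ and $|b_j|\le c_0$ for a fixed $c_0$. Limits are taken as $J\to\infty$.

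Under B1, put $v_j=p_j(1-p_j)$ and $F_j=a_j^2v_j$, so that $F=\sum_jF_j$ is the test information. Define the risk and the minimax risk by

$$
R_Q(\delta)=E_Q[F(\theta)(\delta-\theta)^2],\qquad
R^*(P,\kappa)=\inf_\delta\sup_{Q\in\mathcal Q(P,\kappa)}R_Q(\delta).
$$

Errors are thus measured in units of the usual standard error of measurement. The risk of $\hat\theta_{\mathbf Y}$ tends to one.

### 2.2. Procedure

The following score for 2PL tests depends only on $P$, the IRT model and a weight $\rho$.

**Procedure 1** (Score allowing for leakage).

1. For each $j$, compute $\hat p_j=P(Y_j=1\mid\mathbf X_{-j})$, $\bar p_j=P(Y_j=1\mid\mathbf Y_{-j})$ and $\bar v_j=\bar p_j(1-\bar p_j)$.
2. Set $\Delta_j=\hat p_j-\bar p_j$ and $\tilde\Delta_j=\Delta_j\mathbf 1\{|\Delta_j|\le J^{-1/4}\bar v_j\}$.
3. Report $\hat\theta_\rho=\hat\theta_{\mathbf Y}+\rho D$, where $D=\sum_ja_j\tilde\Delta_j\big/\sum_ja_j^2\bar v_j$.

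For $0\le\kappa<\gamma\le1+\kappa$, we use the weight

$$
\rho(\gamma,\kappa)=\frac{1-\sqrt{\kappa(1+\kappa-\gamma)/\gamma}}{1+\kappa}\in(0,1].
$$

It is the smaller root of

$$
\gamma(1-\rho)^2=\kappa(1-\gamma\rho^2).\tag{1}
$$

### 2.3. Theoretical Analysis

The first result does not require B1. Given $P$, define the model

$$
Q^0(d\theta,d\mathbf x)=P(d\mathbf x)\,\pi(d\theta\mid\mathbf y).
$$

It reproduces the data exactly, but its processes carry no information about ability beyond the outcomes. Theorem 1 bounds the leakage that this requires.

**Theorem 1.** *Let $P$ be any data distribution.*

*(a) We have*
$$
\kappa(Q^0)+2\sum_jI_{Q^0}(\theta;\mathbf X_{-j}\mid\mathbf Y_{-j})=\gamma(P).
$$

*(b) Under $Q^0$, every square integrable score satisfies*
$$
E(\delta-\theta)^2=E(\hat\theta_{\mathbf Y}-\theta)^2+E(\delta-\hat\theta_{\mathbf Y})^2.
$$
*If $E[\delta\mid\mathbf Y]=\hat\theta_{\mathbf Y}$, this also holds conditionally on every value of $\theta$.*

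*(c) Every model $Q$ with data distribution $P$ satisfies $\gamma(P)\le\kappa(Q)+\gamma^*$. If all $p_j$ are continuous and nondecreasing, then $\gamma^*<10$, whatever $J$ and $\pi$ are.*

For such tests, data generated under A2 are therefore also generated by a model $Q^0$ whose leakage per item averages less than $10/J$. Under A1–A3, passing from $\hat\theta_{\mathbf Y}$ to $\hat\theta_{\mathbf X_{-j}}$ reduces the average MSE by $E(\hat\theta_{\mathbf X_{-j}}-\hat\theta_{\mathbf Y})^2$. Under $Q^0$, it increases the average MSE by exactly that amount.

For 2PL items, part (a) also controls the departure of $Q^0$ from A3. Indeed, $I(\theta;\mathbf X_{-j}\mid\mathbf Y_{-j})$ is the mean Kullback–Leibler divergence from the law of $\mathbf X_{-j}$ given $\theta$ to the exponential family $P(\mathbf y_{-j}\mid\theta)P(d\mathbf x_{-j}\mid\mathbf y_{-j})$.

Theorem 2 shows that, in long tests, no smaller leakage can remove the gain. It places no regularity conditions on the processes.

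**Theorem 2.** *Under B1, $\gamma^*=1+O(J^{-1/2})$. Let $P_J$ be any data distributions with $\gamma(P_J)\to\gamma<\infty$, and fix $\kappa\ge0$.*

*(a) If $\kappa>\gamma$, then $R^*(P_J,\kappa)\to1$.*

*(b) If $\kappa<\gamma$ and the sets $\mathcal Q(P_J,\kappa)$ are nonempty, then $\gamma\le1+\kappa$. With $\rho=\rho(\gamma,\kappa)$,*
$$
\limsup_J\sup_{Q\in\mathcal Q(P_J,\kappa)}R_Q(\hat\theta_\rho)\le1-\gamma\rho^2<1.
$$

We next bound the minimax risk from below when leakage is smaller than the threshold. The sharper version uses a bound on the information in the processes.

- **B2.** (Process information) The density of $\mathbf X$ given $\theta$ is positive and continuously differentiable in $\theta$. Its Fisher information $F_{\mathbf X}$ satisfies $\limsup_J E[F_{\mathbf X}(\theta)/F(\theta)]\le1/(1-\bar\gamma)$ for some $\bar\gamma\in(0,1)$.

**Theorem 3.** *Assume B1, and let $P_J$ be the data distributions of models $Q_J$ satisfying A2.*

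*(a) For $0<\kappa\le1$,*
$$
\liminf_JR^*(P_J,\kappa)\ge\frac{4\kappa}{(1+\kappa)^2}.
$$

*(b) If the $Q_J$ also satisfy B2, then for $0\le\kappa<\bar\gamma$,*
$$
\liminf_JR^*(P_J,\kappa)\ge1-\bar\gamma\,\rho(\bar\gamma,\kappa)^2.
$$

Theorems 2(b) and 3(b) match whenever $\gamma=\bar\gamma$. The next section shows that this occurs for every $\gamma\in(0,1)$.

## 3. Example: Items with Repeated Steps

### 3.1. Setting

Assume B1 and fix $g>0$. Let $\mathbf X_j$ consist of $Y_j$ and $n_j$ binary steps recorded in the log. Given $\theta$, all outcomes and steps are independent, and each step of item $j$ succeeds with probability $p_j(\theta)$. These models satisfy A1–A3.

Choose $n_j\in\{\lfloor g\rfloor,\lceil g\rceil\}$ so that $\sum_jn_jF_j(\theta)/F(\theta)\to g$ in probability. Such a deterministic choice exists because independent unbiased rounding gives a mean squared deviation of $O(1/J)$. Put $\gamma=g/(1+g)$.

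### 3.2. Results

**Theorem 4.** *In this example, $\gamma(P_J)\to\gamma$. For $0\le\kappa<\gamma$ and $\rho=\rho(\gamma,\kappa)$,*
$$
R^*(P_J,\kappa)\to1-\gamma\rho^2,
$$
*and Procedure 1 attains this limit. If $g$ is an integer, the estimator of Zhang et al. satisfies*
$$
\sup_{Q\in\mathcal Q(P_J,\kappa)}R_Q(\hat\theta_{\mathbf X})\to1+\gamma-2\gamma\rho.
$$
*The last limit exceeds one exactly when $\kappa>\gamma/(4-\gamma)$.*

Table 1 evaluates these formulas for $g=1$, where process data halve the risk in the absence of leakage.

**Table 1.** Limiting worst-case risks for $\gamma=1/2$. The baseline has risk one.

| Total leakage $\kappa$ | Weight $\rho$ | Minimax risk | Risk of $\hat\theta_{\mathbf X}$ |
|---|---|---|---|
| $0$ | 1.000 | 0.500 | 0.500 |
| $0.05$ | 0.729 | 0.734 | 0.771 |
| $1/7$ | 0.500 | 0.875 | 1.000 |
| $0.30$ | 0.236 | 0.972 | 1.264 |
| $\uparrow1/2$ | 0.000 | 1.000 | 1.500 |

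## 4. Discussions

### 4.1. Findings and Implications

Processes can predict a held-out outcome because they measure ability, or because they reflect the chance component of that outcome. Under B1, the leakage needed to attribute the whole predictive gain to the second explanation asymptotically equals the gain itself. For data compatible with A2, the tolerable leakage per item is thus at most about $1/J$. This is so even though the outcomes follow the IRT model exactly.

### 4.2. Practical Considerations

Theorem 1(c) gives a one-sided check of A2: if $\gamma(P)>\gamma^*$, the leakage is at least $\gamma(P)-\gamma^*$. No analysis of the same test's data, including split-half validation, can exclude $Q^0$. An upper bound on leakage must come from test design, further assumptions or external evidence. Reporting an estimate of $\gamma(P)$ would show how strong that bound has to be.

The results have three main limitations. First, they treat $P$ as known, which strengthens the lower bounds but leaves the estimation error of Procedure 1 unexamined. Second, Theorem 2(b) controls an average over abilities, whereas Zhang et al. control each ability level under A1–A3. Third, the sharp constants are limits under B1, and only Theorem 1 applies exactly to short tests.

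### 4.3. Future Extensions

We have not optimized the constant 10 in Theorem 1. Nearly deterministic items that cut the population into many equal groups give $\gamma^*$ close to $4\log2$, and we do not know whether this is the supremum. Polytomous outcomes, multidimensional traits and the minimax problem with A3 imposed exactly also remain to be studied.

## Appendix: Proofs of Theorems 1–4

Write $\hat\theta=\hat\theta_{\mathbf Y}$. Let $H$ denote entropy and $\mathrm{kl}(p,q)$ the Kullback–Leibler divergence between Bernoulli laws. The inequality $|2(1+z)\log(1+z)-2z-z^2|\le|z|^3$ for $z\ge-1$ gives

$$
\left|2\,\mathrm{kl}(p,q)-\frac{(p-q)^2}{q(1-q)}\right|\le\frac{|p-q|^3}{q^2(1-q)^2}.\tag{2}
$$

### Proof of Theorem 1

In every model, $\mathbf Y_{-j}$ is a function of $\mathbf X_{-j}$ and is independent of $Y_j$ given $\theta$. Hence $I(Y_j;\mathbf X_{-j}\mid\theta,\mathbf Y_{-j})=I(Y_j;\mathbf X_{-j}\mid\theta)$.

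For (a), expand $I(\theta,Y_j;\mathbf X_{-j}\mid\mathbf Y_{-j})$ by the chain rule in both orders, and use $I_{Q^0}(\theta;\mathbf X_{-j}\mid\mathbf Y)=0$.

For (b), the cross term vanishes because $E_{Q^0}[\theta\mid\mathbf X]=\hat\theta$. The conditional statement follows from $E_{Q^0}[\delta\mid\theta,\mathbf Y]=E[\delta\mid\mathbf Y]$.

For (c), expand $I(Y_j;\theta,\mathbf X_{-j}\mid\mathbf Y_{-j})$ in both orders and sum over $j$:

$$
\kappa(Q)+\gamma^*-\gamma(P)=2\sum_jI(Y_j;\theta\mid\mathbf X_{-j})\ge0.\tag{3}
$$

It remains to bound $\gamma^*$. Related bounds for noiseless responses appear in Haussler, Kearns and Schapire (1994). We divide the ability scale into cells of fixed Hellinger width.

Put $\phi_j=\arcsin\sqrt{p_j}$, extended to $\pm\infty$ by limits, and for $s\le t$ let

$$
h(s,t)=\sum_j\{1-\cos(\phi_j(t)-\phi_j(s))\}.
$$

Convexity of $1-\cos$ on $[0,\pi/2]$ makes $h$ superadditive over adjacent intervals. Set $t_0=-\infty$. While $h(t_k,\infty)>1/2$, choose $t_{k+1}$ with $h(t_k,t_{k+1})=1/2$. This stops because $h\le J$, and we take $\infty$ as the last endpoint. Let $K=k$ when $t_k<\theta\le t_{k+1}$.

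If $p\in[\alpha,\beta]$, the bound of $\mathrm{kl}$ by the chi-squared divergence gives

$$
\mathrm{kl}\Big(p,\frac{\alpha+\beta}2\Big)
\le\frac{(\beta-\alpha)^2}{2(\alpha+\beta)}+\frac{(\beta-\alpha)^2}{2(2-\alpha-\beta)}
\le(\sqrt\beta-\sqrt\alpha)^2+(\sqrt{1-\alpha}-\sqrt{1-\beta})^2.
$$

Mutual information is at most the mean divergence to any fixed law. Therefore $\sum_jI(Y_j;\theta\mid K=k)\le2h(t_k,t_{k+1})\le1$.

For a set $A$ of items not containing $j$, we have $I(Y_j;\theta\mid\mathbf Y_A)=H(Y_j\mid\mathbf Y_A)-H(Y_j\mid\theta)$, which decreases as $A$ grows. The chain rule then gives

$$
\sum_{j\notin A}I(Y_j;\theta\mid\mathbf Y_{-j})
\le I(\mathbf Y_{A^c};\theta\mid\mathbf Y_A)
\le H(K\mid\mathbf Y_A)+\sum_{j\notin A}I(Y_j;\theta\mid K).
$$

Include each item in $A$ independently with probability $1/4$. Averaging yields

$$
\gamma^*/2\le1+\tfrac43E_AH(K\mid\mathbf Y_A).\tag{4}
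$$

For cells of positive probability, let $f_k$ be the mass function of $\mathbf Y_A$ given $K=k$. For $k<l$, let $L$ be the likelihood ratio of $\mathbf Y_A$ at $t_l$ to that at $t_{k+1}$. It is nondecreasing in each response. By Cauchy–Schwarz and stochastic monotonicity,

$$
\sum_{\mathbf y_A}\sqrt{f_kf_l}
\le\big(E_{f_k}L^{1/2}\,E_{f_l}L^{-1/2}\big)^{1/2}
\le\big(E_{t_{k+1}}L^{1/2}\,E_{t_l}L^{-1/2}\big)^{1/2}
=\prod_{j\in A}\cos(\phi_j(t_l)-\phi_j(t_{k+1})).
$$

The average of this product over $A$ is at most $e^{-h(t_{k+1},t_l)/4}\le e^{-(l-k-1)/8}$. Conditional entropy is at most the log loss of predicting $K=l$ with probability proportional to $\sqrt{f_l(\mathbf Y_A)}$. Jensen's inequality now gives

$$
E_AH(K\mid\mathbf Y_A)\le E\log\sum_l\sqrt{\frac{f_l(\mathbf Y_A)}{f_K(\mathbf Y_A)}}
\le\log\Big(1+\frac2{1-e^{-1/8}}\Big)<3.
$$

By (4), $\gamma^*<10$. ∎

### Two lemmas for long tests

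Assume B1 from now on. Write $U=\mathcal O(c_J)$ if $\|U\|_q\le C_qc_J$ for every finite $q\ge1$, with $C_q$ independent of $J$, the item and the model. Such bounds are preserved by conditional expectation and multiply under products. Write $U\approx U'$ if $U-U'=\mathcal O(J^{-1/2})$.

We often use the *score identity*: if a positive, continuously differentiable density on $\mathbb R$ has an integrable log-derivative, then that log-derivative has mean zero.

**Lemma 1.** *Let $\mathbf V$ consist of between $J-1$ and $CJ$ conditionally independent 2PL responses with parameters as in B1, where $C$ is fixed. Let $S_{\mathbf V}$, $F_{\mathbf V}$ and $\hat\theta_{\mathbf V}$ be its likelihood score, Fisher information and posterior mean. Then*
$$
\hat\theta_{\mathbf V}-\theta=S_{\mathbf V}(\theta)/F_{\mathbf V}(\theta)+\mathcal O(J^{-1})=\mathcal O(J^{-1/2}).\tag{5}
$$
*If $Y_j$ is independent of $\mathbf V$ given $\theta$, and $\bar p=P(Y_j=1\mid\mathbf V)$, then $1/\{\bar p(1-\bar p)\}=\mathcal O(1)$ and*
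$$
p_j(\theta)-\bar p=a_jv_j(\theta)(\theta-\hat\theta_{\mathbf V})+\mathcal O(J^{-1}),\tag{6}
$$
$$
2I(Y_j;\theta\mid\mathbf V)=E[F_j(\theta)/F_{\mathbf V}(\theta)]+O(J^{-3/2}).\tag{7}
$$

*Proof.* Since $|(\log v_j)'|\le c_0$, we have $F_{\mathbf V}(t)\ge cJe^{-c_0|t|}$ and $|F_{\mathbf V}'|\le c_0F_{\mathbf V}=O(J)$. The variable $|\theta|$ has all exponential moments. By Jensen's inequality, the same bounds hold for its conditional expectations. Thus $1/F_{\mathbf V}(\theta)$ and $1/F_{\mathbf V}(\hat\theta_{\mathbf V})$ are $\mathcal O(J^{-1})$.

Let $m$ be the posterior mode. By Hoeffding's inequality,

$$
Z:=\Big|\int_\theta^m(1+F_{\mathbf V}(t))\,dt\Big|=|S_{\mathbf V}(\theta)-\theta|=\mathcal O(J^{1/2}).
$$

Put $U=e^{c_0}Z/F_{\mathbf V}(\theta)$. Then $|m-\theta|\le Z$ and $\min(|m-\theta|,1)\le U$, so $|m-\theta|\le U+ZU^2=\mathcal O(J^{-1/2})$. Subtracting $E[m-\theta\mid\mathbf V]$ gives $\hat\theta_{\mathbf V}-\theta=\mathcal O(J^{-1/2})$.

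Taylor expansion gives $S_{\mathbf V}(\theta)=S_{\mathbf V}(\hat\theta_{\mathbf V})-F_{\mathbf V}(\hat\theta_{\mathbf V})(\theta-\hat\theta_{\mathbf V})+\mathcal O(1)$. The score identity $E[S_{\mathbf V}(\theta)-\theta\mid\mathbf V]=0$ then shows that $S_{\mathbf V}(\hat\theta_{\mathbf V})=\mathcal O(1)$. Replacing $F_{\mathbf V}(\hat\theta_{\mathbf V})$ by $F_{\mathbf V}(\theta)$ costs another $\mathcal O(1)$, which proves (5).

Jensen's inequality gives $1/\{\bar p(1-\bar p)\}\le E[1/v_j(\theta)\mid\mathbf V]=\mathcal O(1)$. Taylor expansion gives $\bar p=p_j(\hat\theta_{\mathbf V})+\mathcal O(J^{-1})$, and hence (6). Substituting (5) and (6) into (2) proves (7). ∎

Define $\tau(t)=\int_0^t\sqrt{F(s)}\,ds$ and $e=\tau(\theta)-\tau(\hat\theta)$. Since $|\tau''|=O(J^{1/2})$, Lemma 1 implies

$$
\frac{F(\theta)}{F(\hat\theta)}\approx1,\qquad
e\approx\sqrt{F(\hat\theta)}(\theta-\hat\theta)\approx-\frac{S_{\mathbf Y}(\theta)}{\sqrt{F(\hat\theta)}},\qquad
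Ee^2\to1.\tag{8}
$$

**Lemma 2.** *The following hold uniformly over models. If $\delta-\hat\theta=\mathcal O(J^{-1/2})$ and $z=\sqrt{F(\hat\theta)}(\delta-\hat\theta)$, then $R_Q(\delta)=E(z-e)^2+o(1)$. Over all scores,*
$$
\inf_\delta R_Q(\delta)\ge1-E\big(E[e\mid\mathbf X]^2\big)-o(1).
$$

*Proof.* The first claim follows from (8). The minimizer $\delta^*$ of $R_Q$ satisfies

$$
\delta^*-\hat\theta=\frac{E[F(\theta)(\theta-\hat\theta)\mid\mathbf X]}{E[F(\theta)\mid\mathbf X]}=\mathcal O(J^{-1/2}),
$$

because $1/E[F(\theta)\mid\mathbf X]\le E[1/F(\theta)\mid\mathbf X]$. Apply the first claim to $\delta^*$. ∎

### Proof of Theorem 2

Summing (7) with $\mathbf V=\mathbf Y_{-j}$ gives $\gamma^*=1+O(J^{-1/2})$.

For (a), Theorem 1(a) puts $Q^0$ in $\mathcal Q(P_J,\kappa)$ for large $J$. Under $Q^0$, we have $E[e\mid\mathbf X]=E[e\mid\mathbf Y]\approx0$. Lemma 2 gives the lower bound, and $\hat\theta$ attains it.

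For (b), take any sequence $Q_J\in\mathcal Q(P_J,\kappa)$. Equation (3) gives $\gamma\le1+\kappa$. Put

$$
\epsilon=J^{-1/4},\qquad
\bar F=\sum_ja_j^2\bar v_j,\qquad
M=\sum_j\tilde\Delta_j^2/\bar v_j,\qquad
x_J=\sum_ja_jE[\tilde\Delta_j(\theta-\hat\theta)].
$$

*Step 1: truncation.* We have $\gamma(P_J)=2\sum_jE\,\mathrm{kl}(\hat p_j,\bar p_j)$. Pinsker's inequality and (2) give

$$
\sum_jE\Delta_j^2=O(1),\qquad(1-\epsilon)EM\le\gamma(P_J).\tag{9}
$$

Fix a small $\eta>0$. If $0\le U\le J$, $EU=O(1)$ and $V=\mathcal O(c_J)$, Hölder's inequality gives $E|UV|=O(c_JJ^\eta)$. This applies to $U=M$ and to $U=\sum_j\Delta_j^2$. Also, $\Lambda=\max_j1/\bar v_j=\mathcal O(J^\eta)$, since it is a maximum of $J$ variables that are $\mathcal O(1)$. Consequently,

$$
\sum_jE|(\Delta_j-\tilde\Delta_j)(\theta-\hat\theta)|
\le\epsilon^{-1}E\Big[\Lambda|\theta-\hat\theta|\sum_j\Delta_j^2\Big]=o(1),\tag{10}
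$$

$$
\sum_jE|\tilde\Delta_j/\bar v_j|^3\le\epsilon E[\Lambda M]=o(1).\tag{11}
$$

*Step 2: the risk.* Cauchy–Schwarz gives $\bar FD^2\le M$ and $1/\bar F\le c_0^2J^{-2}\sum_j1/\bar v_j=\mathcal O(J^{-1})$. By (6), $F(\theta)/\bar F\approx1$. Hence

$$
x_J=E[\sqrt{\bar F}D\,e]+o(1),\tag{12}
$$

and $x_J$ is bounded. Expanding the square and using the Hölder bound of Step 1,

$$
R_{Q_J}(\hat\theta_\rho)\le1-2\rho x_J+\rho^2\gamma+o(1).
$$

It therefore suffices to prove

$$
\liminf_Jx_J\ge\gamma\rho(\gamma,\kappa).\tag{13}
$$

*Step 3: the information constraint.* Pass to a subsequence on which $x_J\to x$. Let $\hat\theta_{-j}=E[\theta\mid\mathbf Y_{-j}]$, so that $\hat\theta_{-j}-\hat\theta=\mathcal O(J^{-1})$ by (5). Define the following function of $(\theta,\mathbf X_{-j})$:

$$
k_j=a_j(\theta-\hat\theta_{-j})-\frac x\gamma\,\frac{\tilde\Delta_j}{\bar v_j}.
$$

The variational formula for relative entropy and a Taylor bound on the Bernoulli cumulant function give, for all real $z$,

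$$
\mathrm{kl}(p,q)\ge z(p-q)-\tfrac12q(1-q)z^2-|z|^3.
$$

Take $p=Q_J(Y_j=1\mid\theta,\mathbf X_{-j})$, $q=\hat p_j$ and $z=tk_j$, with $t$ fixed. Since $\hat p_j(1-\hat p_j)\le\bar v_j+|\Delta_j|$,

$$
2I(Y_j;\theta\mid\mathbf X_{-j})\ge2tE[k_j(Y_j-\hat p_j)]-t^2E[(\bar v_j+|\Delta_j|)k_j^2]-2|t|^3E|k_j|^3.\tag{14}
$$

We now sum over $j$. By (9), $\sum_j\|\Delta_j\|_2=O(J^{1/2})$. Together with (5) and (11), this shows that $\sum_jE|k_j|^3$ and $\sum_jE[|\Delta_j|k_j^2]$ tend to zero. It also allows $\hat\theta_{-j}$ to be replaced by $\hat\theta$ in the sums below.

The second term of $k_j$ is a function of $\mathbf X_{-j}$, so it is orthogonal to $Y_j-\hat p_j$. Using $E[Y_j\mid\theta,\mathbf Y_{-j}]=p_j(\theta)$, followed by (6) and (10),

$$
\sum_jE[k_j(Y_j-\hat p_j)]
=\sum_ja_jE[(\theta-\hat\theta_{-j})(p_j(\theta)-\bar p_j-\Delta_j)]\to1-x.
$$

Expanding the square and using (9),

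$$
\sum_jE[\bar v_jk_j^2]=1-\frac{2x^2}\gamma+\frac{x^2}{\gamma^2}EM+o(1)\le1-\frac{x^2}\gamma+o(1).
$$

Equations (3) and (14) now imply

$$
1+\kappa-\gamma\ge2t(1-x)-t^2(1-x^2/\gamma)\qquad\text{for every }t.
$$

The discriminant condition is $(1-x)^2\le(1+\kappa-\gamma)(1-x^2/\gamma)$. With $s=x/\gamma$, it reads $\gamma(1-s)^2\le\kappa(1-\gamma s^2)$. Thus $s$ lies between the roots of (1), which proves (13). ∎

### Proof of Theorem 3

For (a), set $\bar\gamma=1$. Fix any $\rho\in(0,1)$. We construct models $Q_J^\rho$ with data distribution $P_J$ such that

$$
\limsup_J\kappa(Q_J^\rho)\le\frac{\bar\gamma(1-\rho)^2}{1-\bar\gamma\rho^2},\qquad
\liminf_J\inf_\delta R_{Q_J^\rho}(\delta)\ge1-\bar\gamma\rho^2.\tag{15}
$$

*Step 1: construction.* We use one step of data augmentation (Tanner & Wong, 1987). Put $r=\rho/(1-\rho)$. Draw $(\theta,\mathbf X)$ from $Q_J$, and then draw $W\sim N(\tau(\theta),1/r)$. Given all of these, draw $\theta'$ from the posterior distribution of $\theta$ given $(\mathbf Y,W)$.

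The pair $(\theta',\mathbf Y)$ has the same law as $(\theta,\mathbf Y)$. Hence the law $Q_J^\rho$ of $(\theta',\mathbf X)$ is a model with data distribution exactly $P_J$. Define

$$
e'=\tau(\theta')-\tau(\hat\theta),\quad
w=W-\tau(\hat\theta),\quad
\tilde e=E[e\mid\mathbf Y,W],\quad
u=e-\rho e',\quad
\nu=1-\rho^2.
$$

*Step 2: conditional means.* The score identity for $\theta$ given $(\mathbf Y,W)$ is

$$
E\big[S_{\mathbf Y}(\theta)+r(w-e)\sqrt{F(\theta)}-\theta\mid\mathbf Y,W\big]=0.
$$

Dividing by $\sqrt{F(\hat\theta)}$ and using (8) gives $\tilde e\approx\rho w$. Therefore

$$
E[e'\mid\theta,\mathbf X]=E[\tilde e\mid\theta,\mathbf X]\approx\rho e,\qquad Eu^2\to\nu.\tag{16}
$$

Let $\varphi$ be the $N(0,1/r)$ density, and let $f$ be the density of $W$ given $\mathbf Y$. The density of $W$ given $(\theta,\theta',\mathbf X)$ is proportional to

$$
\varphi(W-\tau(\theta))\,\varphi(W-\tau(\theta'))\big/f(W\mid\mathbf Y).
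$$

Since $\partial_W\log f=r(\tilde e-w)$, its log-derivative is $r(e+e'-\tilde e-w)$. The score identity gives $E[\tilde e+w\mid\theta,\theta',\mathbf X]=e+e'$. Combining this with $\tilde e\approx\rho w$ yields

$$
E[e-\tilde e\mid\theta,\theta',\mathbf X]\approx\frac u{1+\rho}.\tag{17}
$$

*Step 3: leakage.* Put $\tilde p_j=P(Y_j=1\mid\mathbf Y_{-j},W)$ and $\tilde\theta=E[\theta\mid\mathbf Y,W]$. By A2 and Bayes' rule,

$$
\operatorname{logit}P(Y_j=1\mid\theta,\theta',\mathbf X_{-j},W)
=\operatorname{logit}p_j(\theta')+\operatorname{logit}p_j(\theta)-\operatorname{logit}\tilde p_j.
$$

With $\sigma_j=1-2Y_j$, Bayes' rule also gives

$$
\operatorname{logit}\tilde p_j
=\sigma_j\log E\big[\exp\{\sigma_ja_j(\theta-b_j)\}\mid\mathbf Y,W\big]
=a_j(\tilde\theta-b_j)+\mathcal O(J^{-1}).
$$

The last step uses $\theta-\tilde\theta=\mathcal O(J^{-1/2})$ and $0\le\exp(z)-1-z\le z^2\exp|z|$.

By (8), $e-\tilde e\approx\sqrt{F(\theta')}(\theta-\tilde\theta)$. Expand the logistic function and condition on $(\theta',\mathbf X_{-j})$ to obtain

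$$
P(Y_j=1\mid\theta',\mathbf X_{-j})-p_j(\theta')
=\frac{a_jv_j(\theta')}{\sqrt{F(\theta')}}E[e-\tilde e\mid\theta',\mathbf X_{-j}]+\mathcal O(J^{-1}).
$$

By (2),

$$
2I(Y_j;\mathbf X_{-j}\mid\theta')
=E\Big[\frac{F_j(\theta')}{F(\theta')}E[e-\tilde e\mid\theta',\mathbf X_{-j}]^2\Big]+O(J^{-3/2}).
$$

Replacing $\mathbf X_{-j}$ by $\mathbf X$ can only increase the expectation, by Jensen's inequality. The weights $F_j/F$ sum to one, so (17) gives

$$
\kappa(Q_J^\rho)\le(1+\rho)^{-2}E\big(E[u\mid\theta',\mathbf X]^2\big)+o(1).\tag{18}
$$

Lemma 2 and (16) give

$$
\inf_\delta R_{Q_J^\rho}(\delta)\ge1-\rho^2E\big(E[e\mid\mathbf X]^2\big)-o(1).\tag{19}
$$

For $\bar\gamma=1$, claim (15) now follows from $Eu^2\to\nu$ and $Ee^2\to1$.

*Step 4: using B2.* We adapt the proof of the van Trees inequality (Gill & Levit, 1995). Let $S_{\mathbf X}$ be the likelihood score under $Q_J$, and put

$$
g=\frac{\bar\gamma}{1-\bar\gamma},\qquad
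s=\frac{S_{\mathbf X}(\theta)-S_{\mathbf Y}(\theta)}{\sqrt{F(\theta)}}.
$$

B2 makes $S_{\mathbf X}$ square integrable for large $J$, so Fubini's theorem gives $E[S_{\mathbf X}\mid\theta,\mathbf Y]=S_{\mathbf Y}$. Also, $\theta'$ is independent of $\mathbf X$ given $(\theta,\mathbf Y)$. Hence $E[s\mid\theta,\mathbf Y,\theta']=0$ and $\limsup Es^2\le g$.

Given $(\mathbf X,W)$, the variables $\theta$ and $\theta'$ are independent. By the score identity,

$$
\frac{S_{\mathbf X}(\theta)+r(w-e)\sqrt{F(\theta)}-\theta}{\sqrt{F(\hat\theta)}}
$$

has mean zero given $(\theta',\mathbf X,W)$. Let $L$ be its conditional mean given $(\theta,\theta',\mathbf X)$. Since $-e+r(w-e)\approx-(e-\tilde e)/(1-\rho)$, equations (8) and (17) show that

$$
L\approx s\sqrt{F(\theta)/F(\hat\theta)}-u/\nu,\qquad E[L\mid\theta',\mathbf X]=0.
$$

Put $u_\perp=u-E[u\mid\theta',\mathbf X]$. Then $E[u_\perp L]=E[uL]\to-1$. Because $u_\perp=\mathcal O(1)$ and $\|s\|_2$ is bounded, we also have $E[u_\perp L]=E[u_\perp(s-u/\nu)]+o(1)$. Cauchy–Schwarz gives $\liminf Eu_\perp^2\ge1/(g+1/\nu)$. Therefore

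$$
\limsup_JE\big(E[u\mid\theta',\mathbf X]^2\big)\le\frac{g\nu^2}{1+g\nu}.
$$

Repeat this argument with $L=(S_{\mathbf X}(\theta)-\theta)/\sqrt{F(\hat\theta)}$, conditioning on $\mathbf X$ alone and replacing $(u,\nu)$ by $(e,1)$. The result is

$$
\limsup_JE\big(E[e\mid\mathbf X]^2\big)\le\frac g{1+g}=\bar\gamma.\tag{20}
$$

Substituting these two bounds into (18) and (19) proves (15).

*Step 5: conclusion.* The leakage bound in (15) decreases continuously and strictly from $\bar\gamma$ to zero as $\rho$ goes from zero to one. For $0<\kappa\le\bar\gamma$, let $\rho_0\in[0,1)$ be the point where it equals $\kappa$. Every $\rho\in(\rho_0,1)$ gives $Q_J^\rho\in\mathcal Q(P_J,\kappa)$ for large $J$. Letting $\rho\downarrow\rho_0$ proves (b) for $\kappa>0$. It also proves (a), where $\rho_0=(1-\kappa)/(1+\kappa)$. For $\kappa=0$ in (b), apply Lemma 2 and (20) to $Q_J$ itself. ∎

### Proof of Theorem 4

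In the example, $\mathbf X$ and $\mathbf X_{-j}$ are 2PL tests to which Lemma 1 applies. The ratio $F_{\mathbf X}/F$ lies in $[1,g+2]$ and tends to $1+g$ in probability. Thus B2 holds with $\bar\gamma=\gamma$. Equations (3) and (7) give

$$
\gamma(P_J)=1-E[F(\theta)/F_{\mathbf X}(\theta)]+o(1)\to\gamma.
$$

Theorems 2(b) and 3(b) now give the minimax limit and its attainment.

Suppose that $g$ is an integer, so that every $n_j=g$. By the result of Zhang et al. recalled in Section 2.1, conditioning on $T_{-j}$ is equivalent to conditioning on the discrimination-weighted total of all outcomes and steps outside item $j$. The outcome vector and the $g$ step vectors outside that item are exchangeable given $\theta$. Consequently,

$$
E[S_{\mathbf Y}(\theta)\mid T_{-j},Y_j,\theta]=\frac{S_{\mathbf X}(\theta)}{1+g}+O(1).
$$

Sufficiency gives $\hat\theta_{\mathbf X_{-j}}=E[\hat\theta\mid T_{-j},Y_j,\theta]$. Applying (5) to $\mathbf Y$ and to $\mathbf X$, and averaging over $j$,

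$$
\hat\theta_{\mathbf X}=\theta+\frac{S_{\mathbf X}(\theta)}{F_{\mathbf X}(\theta)}+\mathcal O(J^{-1})
=E_{Q_J}[\theta\mid\mathbf X]+\mathcal O(J^{-1}).
$$

Put $m=E_{Q_J}[e\mid\mathbf X]$. Then $\sqrt{F(\hat\theta)}(\hat\theta_{\mathbf X}-\hat\theta)\approx m$ and $R_{Q_J}(\hat\theta_{\mathbf X})\to1-\gamma$. Lemma 2 gives $Em^2\to\gamma$. For any sequence of models $Q_J'$ with data distribution $P_J$, the same lemma gives

$$
R_{Q_J'}(\hat\theta_{\mathbf X})=1+\gamma-2E_{Q_J'}[me]+o(1).\tag{21}
$$

Apply (12) and (13) to $Q_J$, which has no leakage. They give $\liminf E[\sqrt{\bar F}Dm]\ge\gamma$. Since $\limsup E[\bar FD^2]\le\gamma$, it follows that $\|\sqrt{\bar F}D-m\|_2\to0$. This last statement depends only on $P_J$. Hence (12) and (13) give

$$
\liminf_JE_{Q_J'}[me]\ge\gamma\rho(\gamma,\kappa)\qquad\text{whenever }Q_J'\in\mathcal Q(P_J,\kappa).
$$

With (21), this proves the upper bound on the worst-case risk.

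Conversely, (16) shows that the expectation in (21) tends to $\gamma\rho'$ under $Q_J^{\rho'}$. For $\kappa>0$, let $\rho'\downarrow\rho(\gamma,\kappa)$ as in Step 5 above. For $\kappa=0$, use $Q_J$. This proves the matching lower bound.

Finally, $1+\gamma-2\gamma\rho>1$ exactly when $\rho<1/2$. By (1), this is equivalent to $\kappa>\gamma/(4-\gamma)$. ∎
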